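# Lower Bounds for Single Item Lot Sizing with Constant Production Capacity, Bounded Outsourcing and Concave Holding Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu and Chu (2007) gave polynomial algorithms for two lot sizing models with bounded inventory. The first allows concave holding costs. The second allows outsourcing up to the demand of each period, with linear holding and outsourcing costs. They proposed limited production capacity as the next step. This paper determines which concave holding costs such an extension can accommodate.

We assume a constant production capacity, linear production costs with fixed charges, and linear outsourcing costs. Demands and unit prices vary over time. Fix any nondecreasing, concave, efficiently computable holding cost function that is not affine on the positive half-line. We prove that the problem is NP-hard when this function is used in every period, even with a constant setup cost and a constant storage capacity. The remaining concave functions are linear with a fixed charge, and for them $O(T^6)$ arithmetic operations suffice, where $T$ is the number of periods.

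We also prove an unconditional lower bound. If a stationary concave holding cost function is accessed through its values, every exact algorithm, deterministic or randomized, needs $2^{\Omega(T)}$ evaluations in the worst case. This holds with or without inventory bounds.

## Keywords

Capacitated lot sizing, bounded inventory, outsourcing, lost sales, concave costs, NP-hardness, lower bounds

## 1 Introduction

Chu and Chu (2007) studied a refinery that buys crude oil on the international market and stores it in tanks of limited size. Each shipment carries a fixed charge. Under one of their policies, part of the requirement of a period may be bought locally. This outsourced quantity cannot exceed the demand of the period, so the model also describes lost sales. The planner may outsource while stock is on hand, in order to save the stock for later. Such a period is called a conservation period.

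Their backlogging model is solved in $O(T^2)$ time with concave holding costs. Their outsourcing model is solved in $O(T^2\log T)$ time with linear holding and outsourcing costs. Production is unlimited in both, and limited capacity is left for future research. Time-varying capacities make lot sizing NP-hard (Florian, Lenstra and Rinnooy Kan 1980, Bitran and Yanasse 1982), so the case of interest is a constant capacity, such as the size of a tanker.

Earlier work suggests that this case should be tractable. It falls into three groups.

- **Models without outsourcing.** Love (1973) solved the bounded inventory model with concave costs in $O(T^3)$ time, and Hwang and van den Heuvel (2012) reduced this to $O(T^2)$. Florian and Klein (1971) solved the constant capacity model with concave costs in $O(T^4)$ time. Koca, Yaman and Aktürk (2014) allowed a fixed number of production breakpoints. Papadopoulos (2026) improved their running time and covered a fixed number of stock limits. Mehiri, Absi and Suzanne (2026) treated capacity profiles of bounded additive dimension. All these algorithms accept concave holding costs.
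- **Models with unbounded outsourcing.** Atamtürk and Hochbaum (2001) gave an $O(T^5)$ algorithm for constant capacity and concave costs.
- **Models with outsourcing bounded by demand.** With unlimited production, polynomial algorithms are due to Aksen, Altinkemer and Chand (2003), Chu and Chu (2007), Hwang, van den Heuvel and Wagelmans (2013) and Zhong et al. (2016). With constant capacity, they are due to Sandbothe and Thompson (1990, 1993) for stationary costs, and to Geunes, Romeijn and Taaffe (2006) in the language of order selection. These capacitated models are the closest to ours, and their holding costs are linear.

We show that linearity cannot be dispensed with. With constant capacity and outsourcing bounded by demand, every fixed, efficiently computable concave holding cost function makes the problem NP-hard, unless it is linear with a fixed charge (Theorem 1). Examples are $\sqrt I$, $\log(1+I)$ and $\min(2I,I+1)$. Only the demands and unit prices vary over time. For the last two examples, no inventory bound is needed. The excluded functions give a polynomial problem (Theorem 2), so this is a dichotomy.

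We then consider the setting of the classical concave cost algorithms, in which the holding cost function can be evaluated at any point. We construct instances with $19n+6$ periods that require $2^n/3$ evaluations (Theorem 3). This bound uses no complexity assumption.

The known reductions for capacitated lot sizing do not apply here. They encode each item in the capacity of a source, and use a fixed charge to make that source all-or-nothing. In our model, the sources with a fixed charge have one common capacity, and the sources with varying capacities have linear costs. The main step is to make a continuous conservation decision all-or-nothing by tying it to the timing of three shipments. This must be done without changing the marginal value of the stock passed on to later periods.

Section 2 states the model. Section 3 develops a general way to build instances. Section 4 proves the dichotomy, and Section 5 proves the exponential bound. Section 6 concludes. Three proofs are given in the appendices.

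## 2 Mathematical Formulation

We use the following notation.

- $T$: number of periods
- $d_t$: demand of period $t$
- $C>0$: production capacity, the same in every period
- $S_t$: storage capacity of period $t$, possibly infinite
- $K_t$, $\pi_t$: setup cost and unit production cost of period $t$
- $\lambda_t$: unit outsourcing cost of period $t$
- $h_t(\cdot)$: holding cost function of period $t$
- $x_t$, $L_t$, $I_t$: production, outsourcing and closing inventory of period $t$

All finite numerical data are nonnegative rationals and are part of the input. A *holding cost function* is a nondecreasing concave function $h$ on $[0,\infty)$ with $h(0)=0$. It may jump at $0$. The problem is

$$\text{Minimize }\sum_{t=1}^T\big[K_t\mathbf 1(x_t>0)+\pi_tx_t+\lambda_tL_t+h_t(I_t)\big] \tag{1}$$

subject to $I_0=I_T=0$ and, for $t=1,\dots,T$,

$$I_t-I_{t-1}=x_t+L_t-d_t, \tag{2}$$

$$0\le I_t\le S_t,\qquad 0\le x_t\le C,\qquad 0\le L_t\le d_t. \tag{3}$$

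A feasible solution is called a *plan*. With linear $h_t$ and without the constraint $x_t\le C$, this is the outsourcing model of Chu and Chu (2007, Section 5).

An instance is *uniform* if $K_t=K$, $S_t=S$ and $h_t=h$ for all $t$. All our lower bounds use uniform instances.

## 3 Scripts and general properties

We start with a standard fact.

**Property 1** *The plans form a nonempty polytope. An optimal plan exists, and every optimal plan is a convex combination of optimal vertices. If $C$, the demands and the finite $S_t$ are multiples of $1/D$, then so are the coordinates of every vertex.*

**Proof.** Outsourcing all demand is feasible, and every plan has $I_t\le tC$. The objective is concave, so a convex combination of vertices costs at least the corresponding average of their costs. This gives the second assertion. The third holds because (2) has a totally unimodular matrix. ■

Our instances will simulate a simple program. The program has a real register $s$, which represents a small variation of the inventory. It also has a bit $y$, which records whether a full shipment comes early or late.

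**Definition 1** *A script is a sequence of instructions, numbered $t=3,\dots,T-1$, together with an integer target $B$. Initially $s=y=0$. There are four kinds of instruction.*

- $\mathrm{open}$: *choose $y\in\{0,1\}$.*
- $\mathrm{close}$: *reset $y$ to $0$.*
- $\mathrm{move}[\alpha,\beta]$, *with integers $\alpha\le0\le\beta$: choose a real $w\in[\alpha,\beta]$ and add it to $s$.*
- $\mathrm{set}(o)$, *with an integer $o\ge0$: change nothing, but require that $y=1$ or $s+o\ge0$.*

*A run is a sequence of choices that meets all requirements and ends with $s=B$. The values after instruction $t$ are denoted by $s_t$ and $y_t$.*

Let $W$ be the sum of $\beta-\alpha$ over all moves, so that $|s_t|\le W$. We write $\mathrm{rest}$ for $\mathrm{set}(2W)$, and we call $\mathrm{set}(o)$ a *test* if $o<2W$. Only tests can restrict a run. We consider only scripts with the following features:

- The instructions open and close alternate, starting with open and ending with close.
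- Each test is immediately followed by rest.
- $|B|\le W$.

Let $E$ be $2W$ plus the maximum of $2W$ and all arguments of set instructions.

The simulation takes place near one of the two inventory bounds.

**Definition 2** *A frame consists of $C$, $S$, a rational scale $\varepsilon>0$, a level $\omega$ and a sign $\sigma$, with*

$$\varepsilon E<C,\qquad C+\varepsilon E\le S. \tag{4}$$

*In a lower frame, $\omega=0$ and $\sigma=1$, and $S$ may be infinite. In an upper frame, $\omega=S\le 2C$ and $\sigma=-1$.*

Given a script and a frame, we define an offset $o_t$, a nominal production $\bar x_t$ and a demand $d_t$ as follows.

| Period $t$ | $o_t$ | $\bar x_t$ | $d_t$ |
|---|---|---|---|
| $1$ | – | $C$ | $0$ |
| $2$ | $2W$ | $C$ | $2C-\omega-\sigma\varepsilon o_2$ |
| open | $o_{t-1}$ | $(1-\sigma)C/2$ | $(1-\sigma)C/2$ |
| close | $o_{t-1}$ | $(1+\sigma)C/2$ | $(1+\sigma)C/2$ |
| move$[\alpha,\beta]$ | $o_{t-1}-\beta$ if $\sigma=1$; $o_{t-1}-\alpha$ if $\sigma=-1$ | $0$ | $\varepsilon(\beta-\alpha)$ |
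| set$(o)$ | $o$ | $C$ | $C-\sigma\varepsilon(o_t-o_{t-1})$ |
| $T$ | – | $C$ | $C+\omega+\sigma\varepsilon(B+o_{T-1})$ |

Each offset is within $W$ of the argument of the latest set instruction, or of $2W$ if there has been none. Therefore

$$0\le o_t\le E-W,\qquad |s_t+o_t|\le E,\qquad s_t+o_t\ge0\ \text{ unless $t$ is a test.} \tag{5}$$

By (4), (5) and $\omega\le 2C$, all demands are nonnegative.

**Definition 3** *A plan is regular if it meets three conditions.*

- *$L_t=0$ outside the move periods.*
- *$x_t=\bar x_t$ outside the open and close periods.*
- *In each matching pair of open and close periods, one period produces $C$ and the other produces nothing.*

With any plan we associate

$$y_t=\frac{\sigma}{C}\sum_{\tau\le t}(x_\tau-\bar x_\tau),\qquad s_t=\sum_{\text{moves }\tau\le t}w_\tau,\qquad w_\tau=\frac{\sigma(L_\tau-d_\tau)}{\varepsilon}-(o_\tau-o_{\tau-1}). \tag{6}$$

These are affine functions of the plan. In a move period, $L_\tau\mapsto w_\tau$ maps $[0,d_\tau]$ bijectively onto $[\alpha,\beta]$. Hence $|s_t|\le W$ and (5) hold for every plan. If $L_t=0$ outside the move periods, then (2) and the table give, by induction,

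$$I_t=\omega+\sigma\big[Cy_t+\varepsilon(s_t+o_t)\big],\qquad 2\le t\le T-1. \tag{7}$$

**Property 2** *Relation (6) is a bijection between regular plans and runs.*

**Proof.** Consider $(x,L)$ within its bounds that meets the three conditions of Definition 3. The two ways of producing in a matching pair give $y=0$ and $y=1$ at its open period. The bit then stays constant and returns to $0$ at the close period. Thus these vectors correspond bijectively to the sequences of choices in the script.

It remains to compare the constraints. We have $I_1=C\le S$. In both frames, (7) turns $0\le I_t\le S$ into

$$0\le Cy_t+\varepsilon(s_t+o_t)\le S.$$

The right inequality follows from (4) and (5). The left one holds exactly when $y_t=1$ or $s_t+o_t\ge0$. This is the requirement of the instruction if $t$ is a test, and it is automatic otherwise. Finally, $I_T=\sigma\varepsilon(s_{T-1}-B)$, which vanishes exactly when the target is met. ■

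The next property, proved in Appendix A, shows that prices can enforce regularity. At the same time they can add any prescribed affine function to the cost.

**Property 3** *Take a script that has a run, a frame, a rational affine function $F$ of the variables $y_t,s_t$, and a rational $H\ge 0$. In polynomial time one can compute nonnegative $K,\pi_t,\lambda_t$ and a constant $c$ such that, for every holding cost function $h$ with $h(TC)\le H$:*

1. *every optimal vertex of the resulting uniform instance is regular;*
2. *every regular plan costs $c+F+\sum_t h(I_t)$.*

## 4 A model with a fixed holding cost function

In this section $h$ is fixed in advance. We call it *efficiently computable* if, for rational $I$, a rational within $2^{-k}$ of $h(I)$ can be computed in time polynomial in $k$ and the length of $I$.

**Theorem 1** *Let $h$ be an efficiently computable holding cost function that is not affine on $(0,\infty)$.*

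*(a) It is NP-hard to decide whether a uniform instance with holding cost function $h$ and finite $S$ has a plan of cost at most a given rational number.*

*(b) If $h(I)=gI+O(I^2)$ as $I\downarrow0$ for some constant $g$, the same holds with $S=\infty$.*

Table 1 places this result among its neighbours.

**Table 1: Complexity with constant production capacity**

| Outsourcing | $h_t$ linear with fixed charge | $h_t$ concave |
|---|---|---|
| None | polynomial¹ | polynomial¹ |
| Unbounded | polynomial² | polynomial² |
| $L_t\le d_t$, no conservation | polynomial³ | polynomial³ |
| $L_t\le d_t$, $\lambda_t$ nonincreasing | polynomial³ | polynomial³ |
| $L_t\le d_t$ | polynomial³ | **NP-hard**⁴, **$2^{\Theta(T)}$ evaluations**⁵ |

1: Florian and Klein (1971), without inventory bounds. 2: Atamtürk and Hochbaum (2001), without inventory bounds. 3: Theorem 2. 4: Theorem 1. 5: Section 5.

The proof rests on the following observation. By (7), the inventory stays close to two levels, and these can be chosen so that $h$ has different slopes at them. Up to affine terms and a small error, the holding cost is then a positive multiple of $-\sum_t y_ts_t$. We first show that this expression can encode Subset Sum.

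### 4.1 A stage that adds a given number or nothing

Let $1\le a\le b$ be integers, and put $\delta=64b$ and $\delta'=64b+a$. The *stage* with parameters $(a,b)$ consists of 19 instructions in three blocks:

1. open, move$[-\delta,0]$, set$(b)$, rest, close.
2. open, rest (seven times), close.
3. open, set$(b)$, rest, move$[0,\delta']$, close.

Denote the bits chosen in these blocks by $z'$, $1-z$ and $z''$. The stage is *pure* in a run if $z'=z=z''$, and *mixed* otherwise. Let $r$ be the register on entry. After the first and second moves it equals

$$m=r-u\quad\text{and}\quad r'=m+v,\qquad 0\le u\le\delta,\quad 0\le v\le\delta'.$$

The two tests require $m\ge-b$ unless $z'=z''=1$. Summing over the instructions of the stage,

$$\sum_t y_ts_t=z'(r+3m)+8(1-z)m+z''(3m+r').$$

We define the *charge* of the stage by

$$\Phi=\frac{u+v}{2}+z'(8b-r-3m)+z(16b+8m)+z''\Big(8b+\frac{\delta'}2-3m-r'\Big). \tag{8}$$

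Thus $\Phi$ equals $-\sum_t y_ts_t$ plus an affine function of the variables $y_t,s_t$.

**Property 4** *Suppose that $|r|\le b$. Then $|r'|\le66b$, and the following hold.*

1. *If the stage is mixed, then $\Phi\ge4b$.*
2. *If the stage is pure, then $\Phi\ge\frac12|r'-r-az|$.*
3. *For each $z\in\{0,1\}$, the pure choice with $u=\delta z$ and $v=\delta'z$ passes the tests and gives $\Phi=0$ and $r'=r+az$.*

**Proof.** We have $|r'|\le b+\delta'\le66b$. Rewrite (8) as

$$\Phi=\frac u2+z'(8b-4r+3u)+z(16b+8m)+\Big[\frac v2+z''\Big(8b-4r+4u+\frac{\delta'}2-v\Big)\Big].$$

The first term is nonnegative and the second is at least $4bz'$. The bracket is at least $4bz''$, because $v\le\delta'$.

In a mixed stage, either $z=0$, or one of $z',z''$ is $0$ and hence $m\ge-b$. In both cases the third term is at least $8bz$. At least one of $z',z,z''$ equals $1$, so $\Phi\ge4b$.

If $z'=z=z''=0$, then $\Phi=(u+v)/2$ and $r'-r=v-u$.

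If $z'=z=z''=1$, then $2m-r-r'=-u-v$ and $32b=\delta/2$, so (8) gives

$$\Phi=\frac{(\delta-u)+(\delta'-v)}2,\qquad r'-r-a=(\delta-u)-(\delta'-v).$$

These formulas prove assertion 2 and the values in assertion 3. The tests are void when $z'=z''=1$, and they hold when $u=0$ because $r\ge-b$. ■

The charge of a pure stage does not depend on $r$. This is what allows stages to be chained.

Let $a_1,\dots,a_n$ be positive integers and let $A\ge\sum_i a_i$ be an integer. The *chain* consists of $n$ consecutive stages with parameters $(a_i,b_i)$, where $b_i=66^{i-1}A$. We give the quantities of stage $i$ the index $i$. Let $r_i$ be the register after stage $i$, with $r_0=0$, and put

$$\hat r_i=\sum_{k\le i}a_kz_k,\qquad \Psi=\sum_{i=1}^n\Phi_i.$$

**Property 5** *Consider any choices in the chain that pass all tests. If some stage is mixed, then $\Psi\ge4A$. Otherwise $|r_i-\hat r_i|\le2\Psi$ for all $i$. Moreover, for every $(z_1,\dots,z_n)\in\{0,1\}^n$, the choices of Property 4(3) give $\Psi=0$ and $r_i=\hat r_i$ for all $i$.*

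**Proof.** By induction, $|r_{i-1}|\le b_i$. Hence Property 4 applies to every stage, and all charges are nonnegative. The claims follow from its three assertions and the triangle inequality. ■

### 4.2 Levels at which the holding cost is almost linear

The numbers in the chain are exponentially large. We therefore need inventory levels near which $h$ is linear to exponential accuracy. Appendix B shows that bisection finds them, with no smoothness assumption.

**Property 6** *Fix an efficiently computable holding cost function $h$ and a closed interval $J\subset(0,\infty)$ with distinct rational endpoints. Given a rational $\eta\in(0,1)$, one can compute in polynomial time rationals $p$, $\varphi$ and $\rho>0$ such that $[p-\rho,p+\rho]\subseteq J$ and*

$$|h(p+\xi)-h(p)-\varphi\xi|\le\eta|\xi|\qquad\text{for }|\xi|\le\rho.$$

### 4.3 Proof of Theorem 1

We reduce from Subset Sum, which is NP-complete (Karp 1972). Given positive integers $a_1,\dots,a_n$ and $B\le A=\sum_i a_i$, the question is whether $\sum_i a_iz_i=B$ for some binary vector $z$.

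**The script.** Take the chain with target $B$. Then $T=19n+3$, and $E=4W$ has polynomial length. A run exists: choose $y=1$ at every open instruction, $v_1=B$, and all other moves zero.

By Property 5, a yes-instance has a run with $\Psi=0$. In a no-instance, every run either has a mixed stage or satisfies $1\le|B-\hat r_n|\le2\Psi$. In both cases $\Psi\ge1/2$.

**The frame.** The right derivative of $h$ is nonincreasing and is not constant on $(0,\infty)$. We can therefore fix intervals $J_1,J_2$ as in Property 6 and a rational $\gamma_0\in(0,1]$ with two features:

- $\min J_2\ge2\max J_1$.
- Every chord slope of $h$ on $J_1$ exceeds every chord slope on $J_2$ by at least $2\gamma_0$.

Put $\eta=\gamma_0/(20TE)$. Property 6 gives $(p_1,\varphi_1,\rho_1)$ for $J_1$ and $(p_2,\varphi_2,\rho_2)$ for $J_2$.

For part (a), use the upper frame with

$$S=p_2,\qquad C=p_2-p_1,\qquad \varepsilon=\min(\rho_1,\rho_2)/E.$$

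It is a frame because $\varepsilon E<p_1=S-C\le C$. Put $g_0=-\varphi_2$ and $g_1=-\varphi_1$.

For part (b), let $\rho_0$ be a sufficiently small fixed rational multiple of $\eta$, and let $g_0$ be a rational within $\eta/4$ of $h(\rho_0)/\rho_0$. The assumption on $h$ gives $|h(\xi)-g_0\xi|\le\eta\xi$ on $[0,\rho_0]$. In particular $|g_0-g|\le\eta$, and $g$ is at least every chord slope of $h$. Put $g_1=\varphi_2$ and use the lower frame with

$$S=\infty,\qquad C=p_2,\qquad \varepsilon=\min(\rho_0,\rho_2)/E.$$

In both parts, $\gamma=g_0-g_1\ge2\gamma_0-2\eta\ge\gamma_0$. Moreover,

$$\big|h(\omega+\sigma(Cy+\xi))-h(\omega+\sigma Cy)-g_y\xi\big|\le\eta\varepsilon E \tag{9}$$

whenever $y\in\{0,1\}$, $|\xi|\le\varepsilon E$ and $Cy+\xi\ge0$.

**The prices.** Compute a rational $\Delta$ within $\eta\varepsilon E$ of $h(\omega+\sigma C)-h(\omega)$. Consider a regular plan and a period $t$ with $3\le t\le T-1$. By (7) and (9), $h(I_t)$ is within $2\eta\varepsilon E$ of

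$$h(\omega)+\big[\Delta y_t+\varepsilon g_0(s_t+o_t)-\varepsilon\gamma o_ty_t\big]-\varepsilon\gamma y_ts_t.$$

The function $\Psi+\sum_ty_ts_t$ is affine. Hence so is

$$F=\varepsilon\gamma\Big(\Psi+\sum_{t=3}^{T-1}y_ts_t\Big)-\sum_{t=3}^{T-1}\big[\Delta y_t+\varepsilon g_0(s_t+o_t)-\varepsilon\gamma o_ty_t\big].$$

Apply Property 3 with this $F$ and a rational $H\ge h(TC)$. The levels $I_1$, $I_2$ and $I_T$ are the same in all regular plans. Since $2T\eta\varepsilon E\le\varepsilon\gamma/10$, every regular plan has a cost within $\varepsilon\gamma/10$ of

$$c'+\varepsilon\gamma\Psi,\qquad\text{where } c'=c+h(I_1)+h(I_2)+(T-3)h(\omega).$$

By Properties 1 to 3, the optimal cost is at most $c'+0.1\varepsilon\gamma$ for a yes-instance and at least $c'+0.4\varepsilon\gamma$ for a no-instance. A rational within $0.1\varepsilon\gamma$ of $c'+0.25\varepsilon\gamma$ separates the two cases. This threshold and all the data are computed in polynomial time. ■

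**Remark 1** The time variation of production costs can be moved into the setup costs. Replace $(K,\pi_t)$ by $(K+\pi_tC,0)$. Regular plans keep their cost and no plan becomes cheaper, so the optimal value is unchanged.

**Remark 2** The hardness is in the ordinary sense. For integer demands and capacities, Property 1 gives a pseudo-polynomial dynamic program over integer inventory levels.

### 4.4 Polynomially solvable special cases

The following theorem shows that Theorem 1 covers every function that it can, unless P = NP. It also shows that conservation and rising outsourcing prices are both needed for hardness.

**Theorem 2** *Problem (1)–(3), with time-varying $K_t$, $S_t$ and $h_t$, can be solved with $O(T^6)$ arithmetic operations and function evaluations in each of the following cases.*

*(a) Each $h_t$ is affine on $(0,\infty)$.*

*(b) $\lambda_1\ge\lambda_2\ge\dots\ge\lambda_T$.*

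*(c) Conservation is forbidden, that is, the constraints $L_tI_t=0$ are added.*

The proof is in Appendix C. It combines the decompositions of Florian and Klein (1971) and Love (1973) with a price threshold argument of the kind used by Geunes, Romeijn and Taaffe (2006) and Chu and Chu (2007). We include it to delimit the hardness result, and we claim neither a new method nor the best exponent.

## 5 A model with a general concave holding cost function

The algorithms for concave holding costs cited in Section 1 use these functions only by evaluating them. In the same setting, we now give an algorithm all numerical data and let it request $h(I)$ at points of its choice. All other computation is free.

**Theorem 3** *Let $n\ge2$ and $T=19n+6$. Consider a deterministic or randomized algorithm that returns an optimal plan with probability at least $2/3$ on every uniform instance with $T$ periods. It makes at least $2^n/3$ evaluations of $h$ in the worst case. The same bound holds for computing the optimal value. Both bounds hold under the restriction $S=2C$, and also under the restriction $S=\infty$.*

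The exponential order is tight. A vertex is determined by stating, for each of the $3T$ variables, whether it is at its lower bound, at its upper bound or strictly between them. Enumerating the vertices therefore takes $2^{O(T)}$ evaluations. The lower bound extends to all large $T$ by appending periods with zero demand.

We will build $2^n$ plans of equal cost whose inventories in one period are distinct points at which $h$ is strictly concave. Any one of these plans can be made better than the others by lowering $h$ near a single point. Hiding such a local change is a standard adversary argument (see Nemirovski and Yudin 1983). Placing exponentially many solutions on a convex curve is in the spirit of the examples of parametric programming (Murty 1980). The task here is to achieve this within lot sizing, with one stationary function.

### 5.1 Definition of the instances

Take the chain with $a_i=2^{i-1}$ and $A=2^n$, and modify it in two ways.

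- In stage $i$, replace the first rest of the second block by $\mathrm{set}((2i+3)W)$. Call this the *marked period* of stage $i$.
- After the last stage, append $\mathrm{set}(o^*)$, rest and $\mathrm{move}[-A,0]$, where $o^*=(2n+5)W$. Let $t^*$ be the period of $\mathrm{set}(o^*)$.

The target is $B=0$. There is no circularity, since $W$ depends only on the moves. We have $T=19n+6$, $W\ge128A$ and $E=(2n+7)W$.

The new set instructions are not tests, so Property 5 still applies. The last move can reach the target exactly when

$$0\le r_n\le A. \tag{10}$$

Use the lower frame with $\varepsilon=1$, $C=2E$, and $S=2C$ or $S=\infty$.

Put $\nu=1/(4W)$ and $\mu_0=0$. For $1\le i\le n$, put $\mu_i=2\nu a_i$ and $\theta_i=C+(2i+2)W$. Define the convex function

$$Q(\xi)=\begin{cases}\xi^2&\text{if }|\xi|\le W,\\ 2W|\xi|-W^2&\text{otherwise,}\end{cases}$$

and let

$$h(I)=2I+\nu Q(-o^*)-\nu Q(I-o^*)-\sum_{i=1}^n(\mu_i-\mu_{i-1})\max(I-\theta_i,0). \tag{11}$$

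This function is concave and $h(0)=0$. Its slope is

- $5/2$ on $[0,(2n+4)W]$;
- $3/2$ on $[(2n+6)W,\,C+4W]$;
- $3/2-\mu_i$ on $[\theta_i,\theta_i+2W]$.

Its final slope is $3/2-\mu_n>0$. Thus $h$ is a holding cost function.

For $j=0,\dots,A-1$, put

$$Q_j(\xi)=\max\big(Q(\xi),\,2j\xi-j^2+\tfrac14\big).$$

Define $h^{(j)}$ by replacing $Q(I-o^*)$ with $Q_j(I-o^*)$ in (11). The convex function $Q(\xi)-2j\xi+j^2$ equals $(\xi-j)^2$ on $[-W,W]$. Hence $Q_j(\xi)=Q(\xi)$ whenever $|\xi-j|\ge1/2$. It follows that $h^{(j)}$ is a holding cost function which agrees with $h$ outside

$$U_j=\big(o^*+j-\tfrac12,\ o^*+j+\tfrac12\big).$$

The $2^n$ intervals $U_j$ are pairwise disjoint.

We now compute the holding costs of a regular plan. Let $3\le t\le T-1$ and $e_t=s_t+o_t$, so that $I_t=Cy_t+e_t$.

- If $t$ is neither marked nor $t^*$, then $-W\le e_t\le4W$. Thus $h(I_t)$ is an affine function of $(y_t,s_t)$ minus $y_ts_t$.
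- If $t$ is the marked period of stage $i$, then $(2i+2)W\le e_t\le(2i+4)W$. Thus $h(I_t)$ is an affine function minus $(1+\mu_i)y_ts_t$. Here $y_t=1-z_i$ and $s_t=m_i$, so the additional term $-\mu_iy_ts_t$ equals $2\nu a_iz_im_i$ up to an affine term.
- If $t=t^*$, then $y_t=0$ and $I_t=o^*+r_n$. Thus $h(I_t)$ is an affine function minus $\nu r_n^2$.

Only in period $t^*$ can the inventory of a regular plan lie in some $U_j$.

Apply Property 3 with $H=3TC$, which is valid for $h$ and for every $h^{(j)}$. By the list above, we can choose $F$ so that the cost of a regular plan under $h$ is $c'+Z$, where $c'$ is a constant and

$$Z=\Psi+\nu\Big[\sum_{i=1}^nz_i\big(2a_i(m_i+\delta_i)+a_i^2\big)-r_n^2\Big]. \tag{12}$$

With the same numerical data, its cost under $h^{(j)}$ is

$$c'+Z-\nu\big(Q_j(r_n)-Q(r_n)\big). \tag{13}$$

### 5.2 The optimal plans

**Property 7** *Every run has $Z\ge0$. For each $j\in\{0,\dots,A-1\}$, some run has $Z=0$ and $r_n=j$.*

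**Proof.** We use the telescoping identity

$$\sum_{i=1}^nz_i(2a_i\hat r_{i-1}+a_i^2)=\hat r_n^2. \tag{14}$$

Let $z_1,\dots,z_n$ be the binary digits of $j$, and take the choices of Property 4(3). Then $\Psi=0$ and $r_n=j$. Also $m_i+\delta_i=\hat r_{i-1}$ whenever $z_i=1$. By (10), these choices extend to a run, and (14) gives $Z=0$.

Now take any run. Since $u_i\le\delta_i$, we have $m_i+\delta_i\ge r_{i-1}$.

Suppose that some stage is mixed. Then $\Psi\ge4A$. By $r_{i-1}\ge-W$ and (10), the bracket in (12) is at least $-2AW-A^2\ge-3AW$. Hence $Z\ge4A-3A/4>0$.

Suppose that all stages are pure. Then $|r_i-\hat r_i|\le2\Psi$ for all $i$. By (14), the sum in (12) is at least $\hat r_n^2-4A\Psi$. Both $r_n$ and $\hat r_n$ lie in $[0,A]$, so $r_n^2\le\hat r_n^2+4A\Psi$. Therefore

$$Z\ge\Psi(1-8\nu A)=\Psi(1-2A/W)\ge0.\qquad■$$

**Corollary 1** *Under $h$, the optimal value is $c'$. Under $h^{(j)}$, it is at most $c'-\nu/4$, and every optimal plan has $I_{t^*}\in U_j$.*

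**Proof.** All optimal vertices are regular, so the first claim follows from Property 7. Under $h^{(j)}$, the run with $Z=0$ and $r_n=j$ costs $c'-\nu/4$.

By (13) and $Z\ge0$, a regular plan that costs less than $c'$ has $Q_j(r_n)>Q(r_n)$, and hence $I_{t^*}\in U_j$. This applies to all optimal vertices. Since $U_j$ is convex, Property 1 extends it to all optimal plans. ■

### 5.3 Proof of Theorem 3

Suppose that the algorithm makes at most $N$ evaluations. Fix its random choices and run it with $h$. If none of the requested points lies in $U_j$, it behaves identically with $h^{(j)}$.

Consider first an algorithm that returns a plan. Its requests meet at most $N$ of the intervals $U_j$, and the returned value of $I_{t^*}$ lies in at most one more. By Corollary 1, it is correct for at most $N+1$ of the functions $h^{(j)}$. Averaging over the random choices gives $N+1\ge\frac23\cdot2^n$. Hence $N\ge2^n/3$ for $n\ge2$.

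Consider next an algorithm that returns the optimal value. It outputs $c'$ with probability at least $2/3$ under $h$, and with probability at most $1/3$ under $h^{(j)}$. Under $h$, it must therefore request a point of $U_j$ with probability at least $1/3$. Summing over the $2^n$ disjoint intervals gives $N\ge2^n/3$. ■

## 6 Conclusion

We have examined how far the outsourcing model of Chu and Chu (2007) extends to a constant production capacity. The extension is polynomial for holding costs that are linear with a fixed charge. It is NP-hard for every other fixed, efficiently computable, nondecreasing concave holding cost function, even with constant setup cost and storage capacity. When the function is accessed through its values, $2^{\Theta(T)}$ evaluations are necessary and sufficient. The difficulty disappears when conservation is forbidden. The lower bounds carry over to the capacitated model with both outsourcing and bounded backlogging, which contains ours.

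Our constructions use a finite production capacity and time-varying production costs, and they give no lower bound when either is absent. For unlimited storage, Theorem 1 does not cover functions such as $\sqrt I$, whose slope at zero is infinite. That case and the case of stationary production costs are natural next questions.

## A Proof of Property 3

Call periods $1$, $2$, $T$ and the set periods *forced*. For any plan, define

$$P_1=\sum_{t}\big(C\,\mathbf 1(x_t>0)-x_t\big)+\sum_{t\text{ forced}}(C-x_t)+\sum_{t\text{ move}}x_t+\sum_{t\text{ not move}}L_t,\qquad P_2=\sum_{t\text{ close}}y_t.$$

Every term of $P_1$ is nonnegative. By (6), $|y_t|\le T$, so $|P_2|\le T^2$. Regular plans have $P_1=P_2=0$.

Every plan satisfies $|y_t|\le T$, $|s_t|\le W$ and $0\le h(I_t)\le H$. From these bounds, compute $G$ such that $|F+\sum_th(I_t)|\le G$ for all plans. Let $D$ be a common denominator of $C$, the demands and, if finite, $S$. Put

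$$M_2=2G+1,\qquad M_1=D(M_2T^2+2G+1),$$

$$\Gamma=M_1P_1+M_2P_2+F+\sum_th(I_t).$$

Up to an additive constant, $\Gamma$ has the form (1) with $K=M_1C$, although some unit prices may be negative. Since $\sum_t(x_t+L_t)=\sum_td_t$ in every plan, adding one large number to all unit prices only adds a constant to the cost. This defines nonnegative prices that do not depend on $h$, and it proves assertion 2.

For assertion 1, note that a regular plan exists by Property 2 and has $\Gamma\le G$. It suffices to show that every vertex with $\Gamma\le G$ is regular.

If a vertex has $P_1>0$, then $P_1\ge1/D$ by Property 1. Hence

$$\Gamma\ge M_1/D-M_2T^2-G>G.$$

So we may assume that $P_1=0$. Then every $x_t$ is $0$ or $C$, and the first two conditions of Definition 3 hold. Each $y_t$ is therefore an integer, and (7) applies. Feasibility gives $Cy_t\ge-\varepsilon E>-C$, so $y_t\ge0$ in every close period.

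If one of these values is positive, then $\Gamma\ge M_2-G>G$. Otherwise $y_t=0$ in every close period. By (6), each matching pair then produces its nominal total $C$, and the vertex is regular. ■

## B Proof of Property 6

All chord slopes of $h$ on $J$ lie in $[0,\Lambda]$ for a fixed constant $\Lambda$. Take the least $k\ge 0$ with $(\Lambda+1)/2^k\le\eta/4$. Divide $J$ into cells of equal length $\rho$, numbered $0,\dots,3\cdot2^k$. Let $\Delta_l$ be the chord slope of $h$ on cell $l$. By concavity, $\Delta_l$ is nonincreasing in $l$.

For $0\le i\le2^k$, let $\phi(i)$ be a rational within $\eta/4$ of $\Delta_{3i}$, computed on demand by a fixed deterministic procedure. Each value takes polynomial time. We have $\phi(0)-\phi(2^k)\le\Lambda+1$.

Halve the index range $k$ times, always keeping a half over which the drop of $\phi$ is no larger than over the other. Each step leaves at most half of the previous drop, whether or not $\phi$ is monotone. We obtain an index $i$ with $\phi(i)-\phi(i+1)\le\eta/4$. Hence

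$$\Delta_{3i}-\Delta_{3i+3}\le3\eta/4.$$

Let $p$ be the common endpoint of cells $3i+1$ and $3i+2$, and let $\varphi=\phi(i)$. By concavity, every chord slope on $[p-\rho,p+\rho]$ lies between $\Delta_{3i+3}$ and $\Delta_{3i}$. It is therefore within $\eta$ of $\varphi$. ■

## C Proof of Theorem 2

We first treat cases (a) and (b), and we rank the periods from $1$ to $T$. In case (a), let $g_t$ be the slope of $h_t$ on $(0,\infty)$, and rank the periods by nondecreasing $\lambda'_t=\lambda_t-\sum_{\tau<t}g_\tau$. In case (b), give later periods smaller ranks.

Choose an optimal vertex that minimizes $\sum_t\operatorname{rank}(t)L_t$. By Property 1, it minimizes this sum among all optimal plans. Call $t$ an *inventory point* if $I_t=0$ or $I_t=S_t$. Let $i<k$ be consecutive inventory points.

At most one of the variables $x_t,L_t$ with $i<t\le k$ is strictly between its bounds. Otherwise a small amount could be transferred between two of them in either direction, which is impossible at a vertex.

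Suppose that $t,t'\in(i,k]$ satisfy $\operatorname{rank}(t)<\operatorname{rank}(t')$, $L_t<d_t$ and $L_{t'}>0$. A small transfer from $L_{t'}$ to $L_t$ is feasible and keeps the affected inventories positive. In case (a), it changes the cost at the rate $\lambda'_t-\lambda'_{t'}\le0$. In case (b), it increases neither the outsourcing cost nor any inventory. In both cases it lowers the rank sum, a contradiction.

Consequently, some $j\in(i,k]$ has the following feature. Within $(i,k]$, we have $L_t=d_t$ in periods of smaller rank than $j$, and $L_t=0$ in periods of larger rank.

Either $L_j\in\{0,d_j\}$, or all productions in $(i,k]$ are $0$ or $C$. In the latter case, $L_j$ is determined through (2) by the number of full productions. Thus, given $i$, $k$, $I_i$ and $I_k$, there are $O(T^2)$ candidates for the outsourcing levels in $(i,k]$.

Each candidate determines the total production $X$ in $(i,k]$. This consists of $\lfloor X/C\rfloor$ full productions and at most one partial production of known size. Their best timing is a shortest path problem. A state records the period, the number of full productions so far, and whether the partial production has occurred. The state determines the inventory, and hence its feasibility and its holding cost. There are $O(T^2)$ states and transitions.

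There are $O(T^2)$ choices of $(i,k,I_i,I_k)$, so all subplans are evaluated with $O(T^6)$ operations. A final shortest path computation over the inventory points joins them. Infeasible candidates are discarded, so every path gives a plan. The chosen optimal vertex is among the plans considered.

In case (c), the feasible set is a union of faces of the polytope, so again some vertex is optimal. Between its consecutive inventory points $i<k$, we have $L_t=0$ for $i<t<k$. The same enumeration applies with $j=k$, where we require $L_k=0$ if $I_k>0$. ■
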